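# Securing the Value of an Unknown Game When Good Rounds Earn No Credit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Freund and Schapire showed that a learner who repeatedly plays an unknown zero-sum game, and sees the loss of every row after each round, can hold its average loss to little more than the value $v$ of the game. That guarantee lets rounds with loss below $v$ pay for rounds with loss above it. We ask what is possible when they may not, so that the learner is charged the sum of the positive parts of its excess over $v$. Our games have $n$ rows, arbitrarily many columns and losses in $[0,1]$, and last a known number $T$ of rounds.

If $v$ is given, a charge of $O(\sqrt n)$ is known to be achievable for every $T$. We show that if $v$ is not given, the optimal charge is $\Theta(T^{(n-2)/(3n)})$, with constants depending on $n$. Thus it is bounded for two rows and grows like $T^{1/9}$ for three. We also determine it up to universal constants for all $T\le 2^n$. In the range $n\le T\le 2^n$ it is $\Theta(n^{1/6}T^{1/3})$.

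## 1 INTRODUCTION

This paper is about the price of not knowing the value of a game. Freund and Schapire [7] proposed repeated play as a remedy for an unknown game matrix. By their Corollary 3, the multiplicative-weights algorithm LW loses at most $Tv+O(\sqrt{T\ln n})$ in $T$ rounds. A player who knows the matrix has a stronger assurance, since its loss is at most $v$ on every round.

We ask how closely a learner can approach this stronger assurance. The answer depends sharply on whether the learner is told the single number $v$. If it is, the total amount by which its losses exceed $v$ can be kept bounded. If it is not, this amount grows polynomially in the worst case as soon as there are three rows. We find the exact order of growth for every number of rows.

Section 2 defines the problem and states the main theorem. Section 3 describes and analyzes the algorithm, and Section 4 gives matching lower bounds. In Section 5 we apply the algorithm to the dual game that underlies boosting.

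## 2 THE PROBLEM

### 2.1 REPEATED PLAY

We use the model of [7]. The matrix $M$ has $n\ge2$ rows, finitely many columns and entries in $[0,1]$. Its value is $v$. The learner knows only $n$ and $T$. Let $\Delta$ be the set of distributions over rows. On round $t=1,\dots,T$:

1. the learner picks $P_t\in\Delta$;
2. the environment, knowing $P_t$, picks a distribution $Q_t$ over columns;
3. the learner sees $\ell_t=MQ_t$ and loses $y_t=\ell_t\cdot P_t$.

Write $z_+=\max\{z,0\}$. The learner's *overshoot* is
$$\sum_{t=1}^T (y_t-v)_+ .$$
Let $R(n,T)$ be the smallest overshoot that a learner can guarantee against all matrices and environments.

Put $v_0=0$ and $v_t=\min_P\max_{s\le t}\ell_s\cdot P$. Then $v_0\le v_1\le\dots\le v_T\le v$, and $v_T=v$ if the columns of $M$ are just $\ell_1,\dots,\ell_T$. So we may let the environment choose arbitrary vectors $\ell_t\in[0,1]^n$, and we take $v=v_T$ from now on. We call these vectors columns and identify them with affine functions from $\Delta$ to $[0,1]$.

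The learner is deterministic. Choosing $P_t$ at random cannot help: against a fixed sequence of columns, replacing $P_t$ by its mean does not increase the expected overshoot.

### 2.2 WHY SMALL REGRET DOES NOT HELP

Consider the game with columns $(0,1)$ and $(1,0)$, whose value is $1/2$. Let the environment play $(1,0)$ when $P_t(1)>3/4$, and $(0,1)$ otherwise. If the first case occurs $k$ times, the overshoot is at least $k/4$ and the regret to row 1 is at least $(T-2k)/4$. Hence
$$\text{regret}+2\cdot\text{overshoot}\ \ge\ T/4 .$$
So LW, like every algorithm with sublinear regret, has linear overshoot in the worst case.

### 2.3 THE MAIN THEOREM

**Theorem 1** *Let $n\ge2$ and $T\ge1$.*

*(a) If $T\le n$, then $R(n,T)=\Theta\big(\min\{T,\sqrt{T\ln(en/T)}\}\big)$.*

*(b) If $n\le T\le2^n$, then $R(n,T)=\Theta(n^{1/6}T^{1/3})$. The upper bound holds for all $T\ge n$.*

*(c) For all $T$, $R(n,T)=\Theta\big(T^{(n-2)/(3n)}\big)$.*

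*The constants in (a) and (b) are universal. Those in (c) depend only on $n$.*

In particular $R(n,T)=O(\sqrt{T\ln n})$ always. The rate in Corollary 3 of [7] can therefore be had without cancellation, although not from LW.

The closest earlier results need the value. Freund and Schapire's variable-rate algorithm [8] takes an upper bound on $v$ as input, and has overshoot $O(\sqrt{T\ln n})$ when given $v$ itself. Given $v$, one can also chase the nested sets $\{P:\ell_s\cdot P\le v\text{ for }s\le t\}$, and the distance moved in the $\ell_1$ norm bounds the overshoot. This yields $O(\sqrt n\log n)$ by Bubeck et al. [2] and $O(\sqrt n)$ by the recent paper [3]. The horizon-free cutting-plane bounds of [9, 10] likewise require cuts that are known to retain the target. Restarting the algorithm of [3] on a grid of guesses for $v$ with spacing $\delta$ gives $O(\delta T+\sqrt n/\delta)$, which is at best $O(n^{1/4}\sqrt T)$.

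The signed sum $\sum_t(y_t-v)$ has been studied under other kinds of feedback [4, 13, 14], and Maiti et al. [13] discuss its tension with ordinary regret. Measures that forbid cancellation are familiar in constrained reinforcement learning [6]. We know of no earlier study of $R(n,T)$.

## 3 THE ALGORITHM

On each round the algorithm guesses a *level* $u_t>v_{t-1}$. It then plays a central point of $S(G_t,u_t)$, where $G_t=(\ell_1,\dots,\ell_{t-1})$ and
$$S(G,u)=\{P\in\Delta:\ \ell\cdot P\le u\text{ for all }\ell\in G\}.$$
In this it resembles the level methods of convex optimization [12]. The algorithm is shown in Fig. 1. If $v=1$ there is no overshoot whatever the learner does, so we assume $v<1$. Below, $C$ and $c$ are positive constants whose values may change from line to line.

> **Parameters:** $a\in(0,1]$ and $N\ge1$. Set $\delta_0=a/N$.
>
> Give each dyadic interval $[k\delta,(k+1)\delta)\subseteq[0,1)$, where $\delta=1,\frac12,\frac14,\dots$, a budget of
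> $$\tau(\delta)=\big\lceil (T/N)\min\{1,(\delta_0/\delta)^2\}\big\rceil .$$
> For $t=1,\dots,T$:
> - Use the longest dyadic interval that contains $v_{t-1}$ and has budget left. Decrease its budget by one.
> - Let $u_t$ be its right endpoint.
> - Play a center $P_t$ of $S(G_t,u_t)$, as defined in Section 3.2 or 3.3.
>
> **Figure 1:** The algorithm.

### 3.1 CHOOSING THE LEVEL

A level above $v$ may cost something on every round. A level below $v$ may have to be abandoned, which enlarges the set being searched. The budgets balance these two costs. They exploit the fact that a high guess is forgiven once $v_t$ rises past it.

A *run* is a set of rounds, not necessarily consecutive, along which the level never increases. Along a run the sets $S(G_t,u_t)$ are nested. A *phase* is a set of consecutive rounds with the same level.

**Lemma 2** *(i) The rounds with $u_t>v$ form a run, and $\sum_t(u_t-v)_+\le4Ta/N^2+2$.*

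*(ii) For every $K\ge1$, the rounds with $v-Ka<u_t\le v$ can be partitioned into one run and at most $10NK^{2/3}$ phases.*

**Proof:** An interval is used only after its ancestors have exhausted their budgets. So the rounds whose intervals contain any given point form a run. Once used, an interval stays in use until its budget is exhausted or $v_t$ leaves it for good. So its rounds form a phase.

If $u_t>v$, then $v_{t-1}\le v<u_t$, and the interval in use contains $v$. There is one such interval of each length, and $\sum_\delta\delta\,\tau(\delta)\le2+4\delta_0T/N$. This proves (i).

An interval with right endpoint in $(v-Ka,v]$ either contains $v-Ka$ or lies inside $(v-Ka,v]$. Those of the first kind give one run. Put $\delta_1=K^{1/3}\delta_0$. At most $2Ka/\delta_1=2NK^{2/3}$ intervals of the second kind have length at least $\delta_1$. Each shorter one that is used has an exhausted parent of length less than $2\delta_1$, and that parent consumed at least $T/(4NK^{2/3})$ rounds. There are at most $4NK^{2/3}$ such parents, each with two children. ∎

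### 3.2 ANALYSIS FOR MANY ROWS

Constants in this section are universal. We need a center that makes every run cheap, and makes runs far below $v$ cheaper still. It minimizes a sum of the following potentials.

Let $S^\circ(G,u)$ consist of the points of $S(G,u)$ with all coordinates positive. Let $B(\theta)=\ln(1+\theta\sqrt n)/\theta$, with $B(0)=\sqrt n$.

**Lemma 3** *For each $\theta\in[0,1]$ there is a function $\Psi_\theta(P;G,u)$, defined for $P\in S^\circ(G,u)$, with these properties.*

1. *$-CB(\theta)\le\Psi_\theta\le0$.*
2. *Adding a column to $G$, or lowering $u$, does not decrease $\Psi_\theta$ where it remains defined.*
3. *Let $G'$ be $G$ with a column $\ell$ added. If $P\in S^\circ(G,u)$ and $P'\in S^\circ(G',u)$, then*
$$\Psi_\theta(P;G,u)+\Psi_\theta(P';G',u)\ \ge\ 2\Psi_\theta\big(\tfrac{P+P'}2;G,u\big)+(\ell\cdot P-u-16\theta)_+ .$$

The proof is in the appendix.

If $T\ge n$, take $a=1/\sqrt n$ and $N=(T/n)^{1/3}$. If $T<n$, put $\lambda=\ln(en/T)$ and take $a=\sqrt{\lambda/T}$ and $N=1$. Here we may assume $\lambda\le T$, since the overshoot never exceeds $T$. In both cases $1/\sqrt n\le a\le1$. Let
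$$\Psi=\sum_{k\ge0,\ 2^ka\le1}2^{3k/4}\,\Psi_{2^ka},$$
and add the term $\Psi_0$ if $T\ge n$. The center $P_t$ is any point at which $\Psi(\cdot;G_t,u_t)$ is within $2^{-t}$ of its infimum. The domain is nonempty because $u_t>v_{t-1}$. Since $B(2^ka)\le(k+1)2^{-k}B(a)$, we have $-CB(a)\le\Psi\le0$.

Let $t<t'$ be successive rounds of a run. Properties 2 and 3, with the near-optimality of $P_t$, give
$$\Psi(P_{t'};G_{t'},u_{t'})-\Psi(P_t;G_t,u_t)\ \ge\ \sum_k2^{3k/4}(y_t-u_t-16\cdot2^ka)_+-2^{1-t}.$$
If $T\ge n$, the right side has the further term $(y_t-u_t)_+$. We sum along the run. Its last round has no successor, but the weighted terms for that round total at most $Ca^{-3/4}\le CB(a)$. Thus every run satisfies
$$\sum_t(y_t-u_t-16\cdot2^ka)_+\le C\,2^{-3k/4}B(a)\qquad(k\ge0), \tag{1}$$
the left side being zero when $2^ka>1$. If $T\ge n$, every run also satisfies $\sum_t(y_t-u_t)_+\le CB(a)$.

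By Lemma 2, the rounds with $v-u_t<16a$ form at most $CN$ runs. On them we use
$$(y_t-v)_+\le(u_t-v)_++(y_t-u_t)_+ . \tag{2}$$
Their overshoot is at most $C(Ta/N^2+NB(a))$, plus $16aT$ if $T<n$.

For each $k\ge0$, the rounds with $16\cdot2^ka\le v-u_t<32\cdot2^ka$ form at most $CN2^{2k/3}$ runs. By Eq. (1), their overshoot is at most $CNB(a)2^{-k/12}$. Summing over $k$ gives $CNB(a)$.

For $T\ge n$ the total is $O(n^{1/6}T^{1/3})$. For $T<n$ we have $a\sqrt n=\sqrt{\lambda e^{\lambda-1}}\le e^{\lambda-1}$, so $B(a)\le\lambda/a$ and the total is $O(\sqrt{T\lambda})$. This proves the upper bounds in (a) and (b).

### 3.3 ANALYSIS FOR A FIXED NUMBER OF ROWS

Constants in this section may depend on $n$. Take $N=T^{1/3}$ and $a=N^{-2/n}$, and let $P_t$ be the centroid of $S(G_t,u_t)$.

We work in the $(n-1)$-dimensional affine hull of $\Delta$, where this set has nonempty interior. Let $\mathbb B$ be the Euclidean unit ball of that dimension. For an affine function $h$, write $\operatorname{osc}_Sh=\max_Sh-\min_Sh$. The classical Minkowski–Radon inequality says that the centroid $x$ of a convex body $S$ of this dimension satisfies
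$$\operatorname{osc}_Sh\le n\,(\max\nolimits_Sh-h(x)). \tag{3}$$

The next lemma uses the volume of an enlarged set, an idea taken from Gollapudi et al. [9].

**Lemma 4** *Let $S_1\supseteq\dots\supseteq S_m$ be convex bodies with centroids $x_1,\dots,x_m$, and let $0<r\le D$. Suppose that affine functions $h_j$ satisfy $h_j(x_j)\ge r$ and $\operatorname{osc}_{S_1}h_j\le D$, and that $h_j\le0$ on $S_{j+1}$ for $j<m$. Then $m\le C(1+\ln(D/r))$.*

**Proof:** Let $E=\frac r{4D}(S_1-S_1)$ and $Y_j=S_j+E$. Then $Y_{j+1}\subseteq Y_j\cap\{h_j\le r/4\}$. Let $H=\max_{S_j}h_j\ge r$. By Eq. (3), $\operatorname{osc}_{Y_j}h_j\le(n+1)H$.

Shrink $Y_j$ by the factor $1/(2n+2)$ toward a point of $S_j$ where $h_j=H$. The resulting copy lies in $Y_j\cap\{h_j\ge H/2\}$, so it misses $Y_{j+1}$. Hence $\operatorname{vol}Y_{j+1}\le(1-c)\operatorname{vol}Y_j$. Finally, $Y_1$ lies in a translate of $(1+4D/r)E$, while $Y_m$ contains a translate of $E$. ∎

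Apply this to the functions $\ell_t\cdot P-u_t$ with $D=1$, and integrate over $r$. We find that every run satisfies
$$\sum_t(y_t-u_t)_+\le C. \tag{4}$$

Charging a constant to each of $N$ phases would only give $T^{1/3}$. To do better, we show that the phases draw on a common supply of volume.

Let $V'\subseteq V$ be compact convex sets. Let $h$ be affine with unit gradient $\nu$, and suppose $h\le0$ on $V'$. If $x\in V$ and $h(x)\ge r$, where $0<r\le2$, then
$$\{x+z:\ z\in\mathbb B,\ \nu\cdot z>1-r\}\ \subseteq\ (V+\mathbb B)\setminus(V'+\mathbb B). \tag{5}$$
This *cap of depth $r$* has volume at least $cr^{n/2}$ and lies within distance $\sqrt{2r}$ of $x+\nu$. Tracking the points $x+\nu$ goes back to Dudley's work on approximating convex bodies [5].

**Lemma 5** *Suppose that a phase with level at most $v$ lasts from round $t$ to round $t'$. Let $V=S(G_t,v)$, $V'=S(G_{t'+1},v)$ and*
$$W=\big(\operatorname{vol}(V+\mathbb B)-\operatorname{vol}(V'+\mathbb B)\big)^{2/n}.$$
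*Then the overshoot during the phase is at most $CW$.*

**Proof:** Consider a round $s$ of the phase with $y_s>v$. The function $\ell_s\cdot P-v$ is nonpositive on the nonempty set $V'$, so it is not constant. Let $h_s$ be its positive multiple with unit gradient $\nu_s$. Then $y_s-v\le\sqrt n\,h_s(P_s)$, and $h_s\le\sqrt2$ on $\Delta$. By Eq. (5), there is a number $w=CW$ such that all these $h_s$ are at most $w$ on $V$.

Fix $r\in(0,w]$. Number the rounds with $h_s(P_s)\ge r$ as $1,\dots,m$. Call their sets $S_1\supseteq\dots\supseteq S_m$ and their centroids $x_1,\dots,x_m$. Note that $S_1\subseteq V$. We will bound $\operatorname{osc}_{S_1}h_j$ and apply Lemma 4.

By Eq. (3), $\operatorname{osc}_{S_1}h_1\le nw$, so $h_1(x_j)\ge-nw$. Put $\alpha=r/(4nw)\le1/8$. For every $\lambda\in[0,\alpha]$,
$$h_1\big((1-\lambda)x_1+\lambda x_j\big)\ge r/2\qquad\text{and}\qquad\big((1-\lambda)h_j+\lambda h_1\big)(x_j)\ge r/2 .$$
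The gradient of the second function has norm in $[3/4,1]$, so normalizing it preserves the inequality. We thus have two continuous families of caps of depth $r/2$, all as in Eq. (5).

If the points $x+\nu$ at the two ends of a family are at distance $L$, the family contains at least $L/(3\sqrt r)$ disjoint caps. Therefore $L\le C\sqrt r\,(w/r)^{n/2}$. For the first family, $L=\alpha\|x_j-x_1\|$. For the second, $L\ge\alpha\sin\gamma$, where $\gamma$ is the angle between $\nu_1$ and $\nu_j$. Splitting $\nu_j$ into components parallel and orthogonal to $\nu_1$, we get
$$h_j(x_j)-h_j(x_1)\ \le\ |h_1(x_j)-h_1(x_1)|+\|x_j-x_1\|\sin\gamma\ \le\ Cr(w/r)^{n+2}.$$

By Eq. (3) again, $\operatorname{osc}_{S_1}h_j\le n(w-h_j(x_1))\le Cr(w/r)^{n+2}$. Lemma 4 now gives $m\le C(1+\ln(w/r))$. Integrating over $r\in(0,w]$ yields $\sum_sh_s(P_s)\le Cw$. ∎

We divide the rounds into three groups.

*Rounds with $u_t>v$.* By Lemma 2(i) and Eqs. (2) and (4), these contribute at most $C(Ta/N^2+1)\le CN^{1-2/n}$.

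*Rounds with $v-a<u_t\le v$.* These form one run, which contributes at most $C$, and at most $10N$ phases. The phases occupy disjoint periods, so their numbers $W$ satisfy $\sum W^{n/2}\le\operatorname{vol}(\Delta+\mathbb B)$. By Lemma 5 and Hölder's inequality, they contribute at most $CN^{1-2/n}$.

*Rounds with $u_t\le v-a$.* Here $P_t\in S(G_t,v-a)$. Whenever $y_t>v$, apply Eq. (5) to $S(G_t,v-a)$ and $S(G_{t+1},v-a)$, with $r=(y_t-v+a)/\sqrt n$. The second set may be empty, which does no harm. The caps are disjoint, so $\sum(y_t-v+a)^{n/2}\le C$ over these rounds. Each $y_t-v+a$ exceeds $a$, so they contribute at most $Ca^{1-n/2}=CN^{1-2/n}$.

Since $N^{1-2/n}=T^{(n-2)/(3n)}$, this proves the upper bound in (c).

## 4 LOWER BOUNDS

The environment can always stop early and repeat an old column, so $R(n,T)$ is nondecreasing in $T$. Also $R(n,1)\ge1/2$, by the column that is 0 on the learner's least likely row and 1 elsewhere. This settles $n=2$ in (c), and every case in which the claimed bound is at most a constant.

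### 4.1 LURING THE LEARNER

The environment uses a nearly constant column to draw the learner toward an exposed part of $\Delta$. The learner must eventually go, since otherwise the game may end with all of its small excesses counted. When it arrives, it is struck by a steep column. The value rises slightly, and the process repeats elsewhere. A related stop-or-continue argument is used by Sarkar and Chakrabartty [17] to bound movement under nested constraints.

**Lemma 6** *Let $N\ge2$ and $m\ge0$ be integers, and let $L\ge1$ and $0<r\le1$. Suppose there are nonempty sets $A_1,\dots,A_N\subseteq\Delta$, affine functions $f_1,\dots,f_N$ and $p_1,\dots,p_m$, and numbers $0\le w_1\le\dots\le w_N\le LN$ such that:*

1. *$f_j=0$ on $A_j$, and $1\le-f_j\le w_k-w_j$ on $A_k$ for $k>j$;*
2. *$(p_1,\dots,p_m)$ maps each $A_j$ onto $\{-1,1\}^m$;*
3. *all $|f_j|$ and $|p_i|$ are at most $1/r$ on $\Delta$.*

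*Then $R(n,T)\ge r(m+1)(N-1)/48$ whenever $T\ge10L(m+1)N^3$.*

**Proof:** Let $\kappa=r/12$, $\delta=\kappa/(4LN)$ and $p_{m+1}=0$. The environment proceeds in stages. In stage $j$ it plays as follows.

- If $f_j(P_t)<-1/8$, it plays the *lure* $\frac12+\delta(w_j-f_j)$. The learner loses more than $\frac12+\delta w_j+\delta/8$.
- Otherwise it plays a *strike*. The $i$-th strike of the stage is $\frac12+\kappa(1+4f_j+s_ip_i)$, with the sign $s_i$ chosen so that $s_ip_i(P_t)\ge0$. The learner loses at least $\frac12+\kappa/2$.

By condition 3, these columns take values in $[0,1]$. A stage ends after $m+1$ strikes.

While stage $j$ is in progress, take a point of $A_j$ with $p_i=-s_i$ for each strike made so far in the stage. At this point, every strike played so far is at most $\frac12$, and every lure is at most $\frac12+\delta w_j$. So the columns played so far have value at most $\frac12+\delta w_j$.

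If the lure is played $\lceil8L(m+1)N^2\rceil$ times in one stage, the environment stops. Each of those rounds overshoots by at least $\delta/8$, for a total of at least $\kappa(m+1)N/4$.

Otherwise it stops when stage $N$ begins. The value is then at most $\frac12+\kappa/4$, so each of the $(m+1)(N-1)$ strikes overshoots by at least $\kappa/4$. Either way, at most $10L(m+1)N^3$ rounds are used. ∎

### 4.2 A FIXED NUMBER OF ROWS

Here $n\ge3$, and constants may depend on $n$. For each $K=2^s\ge2$ we will satisfy Lemma 6 with $m=0$, $L=C$, $r=c/K^2$ and $N=\Theta(K^n)$. This gives $R(n,T)\ge cK^{n-2}$ whenever $T\ge CK^{3n}$, which is the lower bound in (c).

Each $A_j$ is a single point $x_j$. We describe it in coordinates $(z,\zeta)\in[0,CK]^{n-2}\times[0,CK^2]$, and map this box into $\Delta$ by scaling the coordinates. All of $\Delta$ then satisfies $\|z\|\le CK$ and $|\zeta|\le CK^2$. This gives condition 3 for the functions below.

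**Four or more rows.** Let $q=n-2\ge2$. The Hilbert curve orders $\{0,\dots,K-1\}^q$ so that points $k$ steps apart are at distance at most $Ck^{1/q}\le C\sqrt k$. List the $N=K^n$ pairs $(z_j,b_j)\in\{0,\dots,K-1\}^q\times\{0,\dots,K^2-1\}$ by increasing $b$, and in Hilbert order for each $b$. Put
$$x_j=(z_j,\ \|z_j\|^2+b_j),\qquad f_j(z,\zeta)=2z_j\cdot z-\|z_j\|^2+b_j-\zeta .$$
Then $-f_j(x_k)=\|z_j-z_k\|^2+b_k-b_j$. For $k>j$ this is at least 1. It is at most $C(k-j)$ if $b_k=b_j$, and at most $CK^2(b_k-b_j)$ otherwise. So $w_j=C(j+K^2b_j)$ satisfies condition 1, and $w_N\le C(N+K^4)\le CN$.

**Three rows.** Now $z$ is a scalar. Sweeping one layer at a time is too expensive, since a layer has $K$ points and raises $w_j$ by about $K^2$. Instead we raise the parabola by a hierarchy of small bumps.

Let $\beta\ge0$ be the quadratic B-spline supported on $[0,3]$. It is continuously differentiable, has $|\beta''|\le2$, has maximum $3/4$ at $3/2$, and satisfies
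$$\beta(z)=\tfrac14\big(\beta(2z)+3\beta(2z-1)+3\beta(2z-2)+\beta(2z-3)\big).$$
A *bump* of order $i$ and weight $\eta\in(0,3^i]$ is a function $\eta\,\beta(2^{-i}z-k)$. Its second derivative is at most $2(3/4)^i$ in absolute value.

To obtain the children of a bump of order $i\ge1$, expand it by the identity above. Then cut each of the four terms into the fewest equal parts of weight at most $3^{i-1}$. The children are at most 8 bumps of order $i-1$. They sum to the parent, and their total weight is twice the parent's.

Start with $\lceil(4/3)^s\rceil$ copies of the bump $3^s\beta(2^{-s}z)$, called roots, and subdivide down to *leaves* of order 0. Let $n_i$ be the number of bumps of order $i$ under one root. Their total weight is $3^s2^{s-i}$, so $n_i\le4n_{i+1}+6^{s-i}$. By induction, $n_i\le3\cdot6^{s-i}$.

Call a leaf *tall* if its weight is at least $1/6$. The leaves under one root have total weight $6^s$, and each has weight at most 1. So at least $6^s/2$ of them are tall. The total number $N$ of tall leaves is therefore $\Theta(8^s)=\Theta(K^3)$.

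List all leaves in depth-first order. The sum of any initial segment is a sum of some roots and at most 8 bumps of each lower order. Its second derivative is thus at most $4+64$ in absolute value, and adding $50z^2$ makes it convex. Let $H_j$ be $50z^2$ plus all leaves before the $j$-th tall leaf, and let $z_j$ be the point where that leaf peaks. Put
$$x_j=(z_j,H_j(z_j)),\qquad f_j(z,\zeta)=8\big(H_j(z_j)+H_j'(z_j)(z-z_j)-\zeta\big).$$

Adding the $j$-th tall leaf to $H_j$ raises the tangent at $z_j$ by at least $1/8$ without turning it. The resulting function is convex and is at most $H_k$ for every $k>j$. Hence $-f_j(x_k)\ge1$.

Let $i$ be the order of the lowest common ancestor of tall leaves $j<k$, with $i=s+1$ if their roots differ. Then $|z_k-z_j|\le3\cdot2^i$ and $H_k-H_j\le4^i$ everywhere. Since $H_j''\le168$, we get $-f_j(x_k)\le C4^i$. Moreover, the ancestor of order $i-1$ of the $j$-th tall leaf is completed before the $k$-th is reached. So condition 1 holds with
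$$w_j=C\sum_i4^i\cdot\#\{\text{bumps of order }i\text{ completed before the }j\text{-th tall leaf}\}.$$
Finally, $w_N\le C(4/3)^s\sum_i4^i6^{s-i}\le CN$.

### 4.3 SHORT GAMES

Constants are universal again. We prove the lower bound in (a) by a standard construction that needs no lures.

For every $h\ge1$ there is a $64h\times h$ sign matrix whose rows $H_j$ satisfy
$$\frac1{64h}\sum_j|H_j\cdot z|\ge\frac{\|z\|_2}4\qquad\text{for all }z. \tag{6}$$
To see this, choose the signs at random. For a unit vector $z$, the fourth-moment bound gives $\mathbb E|H_j\cdot z|\ge1/\sqrt3$. By symmetrization and contraction [11], the largest shortfall of the average below its mean, over unit vectors $z$, has expectation at most $2\sqrt{h/(64h)}=1/4$.

Suppose that $64h2^k\le n$ and $hk\le T$. Index the rows by pairs $(j,\sigma)$ with $\sigma\in\{-1,1\}^k$, duplicating rows as needed. For each $l\le k$ and $i\le h$, play the column with entries $\frac12+\frac12s_{li}\sigma_lH_{ji}$. Choose the sign $s_{li}$ so that the learner loses at least $\frac12$.

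For a distribution $Q$ on these columns, let $z_l=(Q(l,i)s_{li})_{i\le h}$. Then $\sum_l\|z_l\|_2\ge1/\sqrt h$. By Eq. (6), some $j$ has $\sum_l|H_j\cdot z_l|\ge1/(4\sqrt h)$. For a suitable $\sigma$, row $(j,\sigma)$ loses at most $\frac12-1/(8\sqrt h)$ against $Q$. By the minmax theorem this bounds $v$, so the overshoot is at least $k\sqrt h/8$.

For $n\ge128$ and $T\le n$, take
$$\tau=\min\{T,\lfloor n/128\rfloor\},\qquad k=\min\{\tau,\lfloor\log_2(n/(64\tau))\rfloor\},\qquad h=\lfloor\tau/k\rfloor .$$
Then $\tau\ge T/256$, and $k\sqrt h\ge\sqrt{\tau k/2}\ge c\min\{T,\sqrt{T\ln(en/T)}\}$. For $n<128$ the claim is at most a constant.

### 4.4 LONG GAMES WITH MANY ROWS

It remains to prove the lower bound in (b). We may assume that $n$ is large. By (a) and monotonicity, we may also assume that $T/n$ is large. We use some rows to name the stage, and others to replay in each stage the Hadamard construction of [2].

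Let $q=\lfloor n/2\rfloor$, and let $m$ be a power of two in $(n/16,n/8]$. Set aside $q$ *address* rows and $2m$ rows labeled $(k,\pm)$. A further row absorbs unused probability. Let $N=\lfloor(T/(200(m+1)))^{1/3}\rfloor$, so that $2\le N\le2^{n/3}\le2^{0.71q}$. By the Gilbert–Varshamov bound, there are words $c_1,\dots,c_N\in\{0,1\}^q$ at pairwise Hamming distance at least $q/20$. With $H$ an $m\times m$ Hadamard matrix, define
$$f_j(P)=-\frac{20}q\sum_{i=1}^q\Big(c_j(i)\big(1-2qP(i)\big)+\big(1-c_j(i)\big)2qP(i)\Big),$$
$$p_i(P)=2\sqrt m\sum_kH_{ik}\big(P(k,+)-P(k,-)\big).$$

Let $A_j$ consist of the $P$ that equal $c_j/(2q)$ on the address rows and have every $p_i(P)=\pm1$. Each sign vector $z$ is attained on $A_j$, because $H^{\mathsf T}z/(2m^{3/2})$ has $\ell_1$ norm at most $1/2$.

On $A_k$, the function $-f_j$ equals $20/q$ times the Hamming distance from $c_j$ to $c_k$. For $k\ne j$ this lies in $[1,20]$. So Lemma 6 applies with $w_j=20j$, $L=20$ and $r=1/(60\sqrt m)$. It gives $R(n,T)\ge c\sqrt m\,N\ge c\,n^{1/6}T^{1/3}$. This completes the proof of Theorem 1.

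## 5 BOOSTING

In [7], boosting is obtained by playing the dual of the mistake matrix. The rows are the $n$ instances, and $\ell_t(x)=1$ if the weak hypothesis $h_t$ is correct on $x$, with $\ell_t(x)=0$ otherwise. Thus $y_t=\frac12+\gamma_t$, where $\gamma_t$ is the edge of $h_t$. We allow the edge to be negative.

Write $v_T=\frac12+\hat\gamma$. By the minmax theorem, some weighted vote of $h_1,\dots,h_T$ gives the correct label weight at least $\frac12+\hat\gamma$ on every instance. Our upper bounds were proved for $v_T$, so they say that $\sum_t(\gamma_t-\hat\gamma)_+\le R(n,T)$ for a suitable booster.

**Corollary 7** *There is a booster that makes $T$ calls to the weak learner and guarantees, for every nonempty set $J$ of rounds at once,*
$$\hat\gamma\ \ge\ \frac1{|J|}\sum_{t\in J}\gamma_t-\frac{R(n,T)}{|J|}.$$

The final vote can therefore be measured against the weak learner's best rounds, however poor the others were, with no target edge given in advance. We make no claim of optimality here, since the lower bounds use columns that are not zero-one valued.

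## 6 SUMMARY

When good rounds earn no credit, ignorance of the matrix costs a bounded amount as long as the value is known. Ignorance of the value raises the cost to order $T^{(n-2)/(3n)}$ for each fixed $n$. The cause is that the environment can lure the learner into danger many times while barely changing the value. For $T\le2^n$ we have also found the dependence on $n$. We have not determined that dependence for larger $T$, nor tried to optimize constants or running time.

## A PROOF OF LEMMA 3

The potential combines a log-determinant term, in the spirit of Vaidya's volumetric barrier [18], with a regularizer that reduces to the Tsallis entropy [1] when $\theta=0$. Pesenti and Vladu [15] use such regularizers to remove a logarithm in discrepancy bounds. Geometrically spaced scales are used for a related problem by Sakaue [16].

**Definition.** Let $w(z)=\sqrt z+\theta$ and $\varphi(z)=z\,w(z)$. Let $\mathcal E$ be the set of powers of two $\varepsilon$ with $4\theta\le\varepsilon\le1$. For nonnegative vectors $\mu$, indexed by the columns $\ell_s$ of $G$, and $\sigma$, indexed by rows, put
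$$A_\mu=\sum_s\mu_s\ell_s\ell_s^{\mathsf T},\qquad D(\mu,\sigma)=\det\big(I+\operatorname{diag}(\sigma)^{1/2}A_\mu\operatorname{diag}(\sigma)^{1/2}\big).$$
For $\varepsilon\in\mathcal E$ and $x\in S^\circ(G,u)$, let $Z_s(x)=\varepsilon+u-\ell_s\cdot x\ge\varepsilon$ and
$$F(\mu,x)=\ln D(\mu,\varepsilon\varphi(x))-\sum_s\mu_sZ_s(x)^2,\qquad J_\varepsilon(x)=\max_{\mu\ge0}F(\mu,x).$$
Here $\varphi$ acts on each coordinate. The maximum exists because the first term grows only logarithmically in $\mu$.

Define $\psi$ by $\psi(0)=0$ and $\psi'(z)=-\frac2\theta\ln(1+\theta/\sqrt z)$, taking limits when $\theta=0$. Then $\psi''=1/\varphi$. Set
$$\Psi_\theta(x;G,u)=8000\Big(1300\sum_i\psi(x_i)+\sum_{\varepsilon\in\mathcal E}\varepsilon J_\varepsilon(x)\Big).$$
Property 2 is immediate.

We need two facts about $D$. By the Cauchy–Binet formula,
$$D(\mu,\sigma)=\sum_{|U|=|I|}\det\big((\ell_s(i))_{s\in U,\,i\in I}\big)^2\prod_{s\in U}\mu_s\prod_{i\in I}\sigma_i. \tag{7}$$
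By Fischer's inequality, setting $\sigma_i$ to zero divides $D$ by at most $1+\sigma_i(A_\mu)_{ii}\le1+\sigma_i\|\mu\|_1$.

**Step 1: the size of the potential.** Fix $p\in S^\circ(G,u)$, a scale $\varepsilon$, and a maximizer $\mu$ at $p$. Draw $(U,I)$ with probability proportional to its term in Eq. (7), with $\sigma=\varepsilon\varphi(p)$. Let $\lambda_s=\Pr[s\in U]$, $\tau_i=\Pr[i\in I]$ and $\Lambda=\sum_s\lambda_s=\sum_i\tau_i$.

Optimality of $\mu$ gives $\lambda_s=\mu_sZ_s(p)^2$, so $\|\mu\|_1\le\Lambda/\varepsilon^2$. Fischer's inequality gives $\tau_i\le b_i/(1+b_i)$, where $b_i=\Lambda\varphi(p_i)/\varepsilon$. Using $\min\{1,\alpha+\beta\}\le\alpha^{2/3}+\beta$ and $\sum_ip_i=1$,
$$\Lambda\le\sum_i\min\Big\{1,\frac{\Lambda p_i^{3/2}}\varepsilon+\frac{\Lambda\theta p_i}\varepsilon\Big\}\le(\Lambda/\varepsilon)^{2/3}+\frac\Lambda4 .$$
Hence $\Lambda\le4/\varepsilon^2$. With $L_i=\ln(1+4\varphi(p_i)/\varepsilon^3)$, it follows that $\tau_i\le L_i$ and $0\le J_\varepsilon(p)\le\sum_iL_i$.

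Writing $w=w(p_i)$, we claim that
$$\sum_{\varepsilon\in\mathcal E}\varepsilon L_i\le100\,p_i/w. \tag{8}$$
The scales $\varepsilon\ge2w$ contribute at most $\sum4p_iw/\varepsilon^2\le2p_i/w$. A scale $\varepsilon<2w$ exists only if $\sqrt{p_i}>\theta$, and then $w\le4p_i/w$. For such a scale, $L_i\le3\ln(1+2w/\varepsilon)\le3\sqrt{2w/\varepsilon}$. These scales therefore contribute at most $21w\le84p_i/w$. This proves Eq. (8).

Since $-\psi(z)\ge-z\psi'(z)\ge2z/w(z)$, Eq. (8) shows that $\Psi_\theta\le0$. Two uses of Jensen's inequality give
$$-\sum_i\psi(p_i)\le-n\psi(1/n)\le\frac2\theta\ln(1+2\theta\sqrt n)\le4B(\theta).$$
This proves property 1.

**Step 2: moving from $p$ to another point $x\in S^\circ(G,u)$.** Put
$$d=x-p,\qquad h_i=\frac{d_i}{p_i},\qquad g_i=\frac{h_i^2}{2+h_i},\qquad e_i=\frac{p_ig_i}{w(p_i)}=\frac{d_i^2}{w(p_i)(x_i+p_i)},\qquad E(x)=\sum_ie_i .$$
First,
$$\psi(x_i)-\psi(p_i)-\psi'(p_i)d_i\ge e_i/2. \tag{9}$$
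For $h_i\le0$, this follows from $\psi''\ge1/\varphi(p_i)$ on $[x_i,p_i]$. For $h_i>0$, use $\varphi(z)\le(z/p_i)^2\varphi(p_i)$ on $[p_i,x_i]$. The left side is then at least $(h_i-\ln(1+h_i))\,p_i/w(p_i)$, which is at least $e_i/2$.

Next we adapt $\mu$ to $x$. Let $k_s=Z_s(x)/Z_s(p)-1=-\ell_s\cdot d/Z_s(p)$, which exceeds $-1$, and set
$$\mu'_s=\frac{\mu_s}{(1+k_s)^2+k_s^2/8},\qquad A'=A_{\mu'} .$$
Then $\mu'_s\big(Z_s(x)^2+(\ell_s\cdot d)^2/8\big)=\lambda_s$. Writing $\|d\|_{A'}^2=d^{\mathsf T}A'd$, we get
$$\|\mu'\|_1\le4/\varepsilon^4,\qquad\sum_s\mu'_sZ_s(x)^2=\Lambda-\tfrac18\|d\|_{A'}^2. \tag{10}$$
Also $\mu'_s\ge e^{-2k_s}\mu_s$. This is because $(e^{2k}-1-2k)/k^2$ is increasing and equals $1+e^{-2}>9/8$ at $k=-1$.

Say that coordinate $i$ *collapses* if $x_i<p_i/2$. In that case $g_i\ge1/6$. Let $\tilde\sigma_i$ be $\varepsilon\varphi(p_i)$ if $i$ collapses, and $\varepsilon\varphi(x_i)$ otherwise. Jensen's inequality, applied to the distribution of $(U,I)$, gives
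$$\ln\frac{D(\mu',\tilde\sigma)}{D(\mu,\varepsilon\varphi(p))}\ \ge\ -2\sum_s\lambda_sk_s+\sum_{i\text{ not collapsing}}\tau_i\ln\frac{\varphi(x_i)}{\varphi(p_i)} .$$
Replacing $\tilde\sigma$ by $\varepsilon\varphi(x)$ lowers $\ln D$ by at most $L_i$ for each collapsing $i$. This follows from Fischer's inequality, Eq. (10) and the monotonicity of Eq. (7) in $\sigma$.

The function $\ln\varphi(z)$ is convex in $\ln z$, and its slope $\pi_i$ at $z=p_i$ lies in $[1,3/2]$. Also $\ln(1+h_i)\ge h_i-3g_i$ when $h_i\ge-1/2$. So a coordinate that does not collapse contributes at least $\tau_i\pi_ih_i-6L_ig_i$. A collapsing coordinate contributes at least $-L_i$, which obeys the same bound. Together with Eq. (10), this gives
$$F(\mu',x)\ \ge\ J_\varepsilon(p)+\xi_\varepsilon\cdot d+\tfrac18\|d\|_{A'}^2-6\sum_iL_ig_i. \tag{11}$$
Here $\xi_\varepsilon\cdot d=-2\sum_s\lambda_sk_s+\sum_i\tau_i\pi_ih_i$, and $\xi_\varepsilon$ does not depend on $x$.

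**Step 3: the new column.** Now take $p=(P+P')/2$ and $x=P'$. Let $J'_\varepsilon$ be defined as $J_\varepsilon$, but with $G'$ in place of $G$.

Suppose that $\ell\cdot P-u>16\theta$, and put $\rho=-\ell\cdot d$. Then $2\rho=(\ell\cdot P-u)+(u-\ell\cdot P')$, so $8\theta<\rho\le1/2$ and $u-\ell\cdot P'\le2\rho$. Choose $\varepsilon\in\mathcal E$ with $\rho/2<\varepsilon\le\rho$. We claim that, at this scale,
$$\big(J'_\varepsilon(x)-F(\mu',x)\big)+\tfrac18\|d\|_{A'}^2+E(x)/\varepsilon\ \ge\ 1/2000. \tag{12}$$
All three terms are nonnegative, so we may assume $E(x)\le\varepsilon/2000$.

Let $H=\operatorname{diag}(\varepsilon\varphi(x))^{-1}+A'$ and $V=\ell^{\mathsf T}H^{-1}\ell$. Giving the new column weight $\eta$ increases $F(\mu',x)$ by at least $\ln(1+\eta V)-9\eta\rho^2$. If $V\ge36\rho^2$, the choice $\eta=1/(18\rho^2)$ gains at least $\ln3-\frac12$, which proves Eq. (12). So assume $\sqrt V<6\rho$.

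Write $d=d'+d''$, where $d''$ is the part on the collapsing coordinates. Such a coordinate has $p_i\le6w(p_i)e_i$. If $\sqrt{p_i}\le\theta$, then $w(p_i)\le2\theta\le\varepsilon/2$. Otherwise $w(p_i)^2\le4p_i$, so $w(p_i)\le24e_i\le\varepsilon/2$. In both cases $|d_i|\le p_i\le3\varepsilon e_i$. Hence $\|d''\|_1\le3\varepsilon^2/2000$, and by Eq. (10),
$$|\ell\cdot d''|\le0.002\rho,\qquad\|d''\|_{A'}\le0.003 .$$

On the other coordinates, $x_i\ge(x_i+p_i)/3$ and $w(x_i)\ge w(p_i)/\sqrt2$. Thus $\sum_i(d'_i)^2/(\varepsilon\varphi(x_i))\le5E(x)/\varepsilon\le0.05^2$. By the Cauchy–Schwarz inequality,
$$\rho\ \le\ |\ell\cdot d''|+\sqrt V\,\|d'\|_H\ \le\ 0.002\rho+6\rho\,\big(0.05+0.003+\|d\|_{A'}\big).$$
So $\|d\|_{A'}\ge0.1$, and Eq. (12) follows.

**Step 4: summing.** At every scale, add Eq. (11) for $x=P$ and for $x=P'$. Do the same with Eq. (9). The linear terms cancel, because $p$ is the midpoint.

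By Eq. (8), the negative terms of Eq. (11), weighted by $\varepsilon$ and summed over scales, total at most $600(E(P)+E(P'))$. The regularizer supplies at least $650(E(P)+E(P'))$. This proves property 3 when $\ell\cdot P-u\le16\theta$.

Otherwise, the unused terms include $\varepsilon$ times the left side of Eq. (12). After multiplication by 8000, they amount to at least $4\varepsilon>2\rho\ge\ell\cdot P-u$. ∎
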